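\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{step}{Step}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}

\title{An Elementary Proof of the Almost Global\\
Asymptotic Stability Criterion for Cascade Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Welde, Kvalheim, and Kumar showed that a cascade of two almost globally
asymptotically stable systems inherits that property if the inner attractor
and all chain recurrent points of the unforced outer subsystem are hyperbolic
equilibria, and forward trajectories over the inner basin are bounded. Their
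proof rests on the theory of asymptotically autonomous semiflows and on the
stable manifold theorem. We give a short proof of the full theorem that needs
neither. Convergence to an equilibrium follows by sampling a single trajectory.
Avoidance of the unstable equilibria follows by evaluating a quadratic form on
the difference of two outer trajectories driven by the same inner trajectory.
The argument also shows that for every inner initial condition in the basin,
almost every outer initial condition is attracted.
\end{abstract}

\section{Introduction}

This note concerns the long-term behavior of a cascade
\begin{subequations}\label{cascade}
\begin{align}
\dot x &= f(x,y), \label{outer}\\
\dot y &= g(y). \label{inner}
\end{align}
\end{subequations}
Throughout, $f$ and $g$ are of class $C^1$, and the state spaces $X\ni x$ and
$Y\ni y$ are connected, complete, boundaryless Riemannian manifolds. Freezing
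the ``inner subsystem'' \eqref{inner} at an equilibrium $0_Y$ gives the
``unforced outer subsystem''
\begin{equation}\label{unforced}
\dot x=f(x,0_Y).
\end{equation}

Topology rules out global asymptotic stability on many state spaces of
geometric control. One therefore asks when \emph{almost} global asymptotic
stability passes from \eqref{inner} and \eqref{unforced} to \eqref{cascade}.
The main theorem of Welde, Kvalheim, and Kumar \cite[Thm.~1]{WKK} gives a
criterion for this, and our purpose is to prove it by elementary means.

\subsection{Prior Work on Convergence and Saddle Avoidance}

For globally asymptotically stable subsystems, boundedness of trajectories has
long been known to suffice \cite[Prop.~4.1]{SJK}. Almost global results can be
obtained from almost global input to state stability \cite{Angeli,AP}, but the
theorem of \cite{WKK} assumes no such robustness. The only proof of that theorem
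known to us is the original one, which imports two substantial results.
Convergence to equilibria comes from the theorem of Mischaikow, Smith, and Thieme
on asymptotically autonomous semiflows \cite{MST}. The basins of the unstable
equilibria are then shown to be negligible using the global stable manifold
theorem \cite{PdM}. Invariant manifolds or graphs also underlie related avoidance
results for disturbed systems \cite{AP} and for optimization algorithms
\cite{Lee}, including the recent nonautonomous theorem of Mu\c{s}at and
Boumal~\cite{MB}.

The ideas we use instead are classical. Our first step adapts the sampling
argument behind Conley's observation that limit sets are chain recurrent
\cite{Conley}, the observation which \cite{MST} generalizes. Our second step uses
the quadratic form from Lyapunov's proof of instability by first approximation
\cite{Lyapunov}. Indefinite forms are applied to differences of solutions by
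Smith \cite{Smith} and by Forni and Sepulchre \cite{FS}, who deduce that a linear
projection is injective on limit sets. A similar cone comparison gives uniqueness
in standard proofs of the stable manifold theorem. Our contribution is to show
that these two short arguments are all that the cascade theorem requires.

\subsection{Motivating Example}

The idea can be seen in the coupled pendula of \cite{WKK},
\begin{subequations}\label{example}
\begin{align}
\ddot\theta&=-(\sin\theta+\dot\theta)\cos2\phi,\\
\ddot\phi&=-(\sin\phi+\dot\phi).
\end{align}
\end{subequations}
The concern is that the transient of $\phi$ might steer a set of positive measure
to the inverted position $\theta=\pi$. To exclude this, we need not find the
motions that stay balanced there. It is enough to know that two motions differing
only in $\dot\theta(0)$ cannot \emph{both} stay balanced, for then Fubini's
theorem applies. Since two such motions share the signal $\phi(t)$, comparing
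them involves the outer equation alone.

Sec.~\ref{sec:main} contains the complete proof, and Sec.~\ref{sec:hyp} records
what it yields under weaker hypotheses. Sec.~\ref{sec:app} carries out the
comparison explicitly for \eqref{example}. Secs.~\ref{sec:disc} and
\ref{sec:conc} set the argument beside the original and conclude.

\section{Almost Global Asymptotic Stability}\label{sec:main}

Our terminology agrees with \cite{WKK}. We call a set of measure zero
\emph{null}, and we give $X\times Y$ the product metric. By completeness, bounded
sets are precompact.

\begin{definition}
An equilibrium $p$ is \emph{hyperbolic} if the spectrum of its linearization
misses the imaginary axis. Its \emph{basin} $\B(p)$ consists of the points whose
trajectories converge to it. We call $p$ \emph{almost globally asymptotically
stable} if it is locally asymptotically stable and the complement of $\B(p)$ is
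both null and meager.
\end{definition}

\begin{definition}
A point $p$ is \emph{chain recurrent} for a semiflow $\Theta$ if, for all
$\varepsilon,T>0$, there are points $p=x_0,x_1,\dots,x_n=p$ with $n\ge1$ and times
$t_1,\dots,t_n>T$ such that
$\dist(\Theta^{t_i}(x_{i-1}),x_i)<\varepsilon$ for each $i$.
\end{definition}

Beyond calculus, linear algebra, and Fubini's theorem, the proof uses only the
following textbook facts.
\begin{itemize}
\item A $C^1$ vector field has a $C^1$ local flow, whose time-$t$ maps are
diffeomorphisms between open sets. In particular, they pull null sets back to
null sets.
\item A precompact forward trajectory exists for all $t\ge0$, and its set of
limit points as $t\to\infty$ is nonempty and connected.
\item An equilibrium is locally exponentially stable if all eigenvalues of its
linearization have negative real part, and unstable if one has positive real
part.
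\item An asymptotically stable equilibrium has an open basin.
\end{itemize}

\subsection{Main Result}

\begin{theorem}[Welde, Kvalheim, and Kumar \cite{WKK}]\label{main}
Suppose that
\begin{enumerate}
\item $0_Y$ and $0_X$ are almost globally asymptotically stable for
\eqref{inner} and \eqref{unforced}, respectively;
\item $0_Y$ is hyperbolic, and each chain recurrent point of \eqref{unforced} is
a hyperbolic equilibrium;
\item each forward trajectory of \eqref{cascade} that starts in
$D=X\times\B(0_Y)$ is bounded.
\end{enumerate}
Then $(0_X,0_Y)$ is almost globally asymptotically stable and locally
exponentially stable for \eqref{cascade}.
\end{theorem}

\begin{proof}
Let $\Psi$ be the flow of \eqref{cascade}. It is defined on $D$ for all $t\ge0$,
and on $X\times\{0_Y\}$ it is the flow of \eqref{unforced}. Let $\E$ be the chain
recurrent set of \eqref{unforced}. Then:
\begin{quote}
$(*)$ $\E$ is a discrete (hence countable) set of equilibria, and the
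linearization of \eqref{unforced} at each $p\in\E\setminus\{0_X\}$ has an
eigenvalue with positive real part.
\end{quote}
Indeed, hyperbolic equilibria are isolated by the inverse function theorem, and
without such an eigenvalue, $p$ would attract a nonempty open set disjoint from
$\B(0_X)$.

\begin{step}\label{converge}
Each trajectory in $D$ converges to $(p,0_Y)$ for some $p\in\E$.
\end{step}
\begin{proof}\renewcommand{\qedsymbol}{$\blacktriangledown$}
Write the trajectory as $z(t)=(x(t),y(t))$, and take any of its limit points,
necessarily of the form $(p,0_Y)$. It suffices to show that $p\in\E$, for then the
limit set is discrete and connected, hence a single point.

Fix $\varepsilon,T>0$. The set
$C=\overline{x([0,\infty))}\times\overline{y([0,\infty))}$ is a compact subset of
$D$. By uniform continuity, there is $\delta\in(0,\varepsilon/2)$ such that every
$\Psi^t$ with $0\le t\le 2T$ maps $\delta$-close points of $C$ to
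$\varepsilon/2$-close points. Choose times $s$ and $s'>s+T$ at which $z$ is
$\delta$-close to $(p,0_Y)$, so late that $\dist(y(t),0_Y)<\delta$ for all
$t\ge s$. By repeated halving, divide $[s,s']$ at times $s=s_0<\dots<s_n=s'$ with
gaps $t_i=s_i-s_{i-1}\in(T,2T]$.

Put $x_0=x_n=p$, and $x_i=x(s_i)$ for $0<i<n$. Each $u_i=(x_i,0_Y)$ lies in $C$
and is $\delta$-close to $z(s_i)$. Since $\Psi^{t_i}(z(s_{i-1}))=z(s_i)$,
\begin{align*}
\dist\big(\Psi^{t_i}(u_{i-1}),u_i\big)
&\le\dist\big(\Psi^{t_i}(u_{i-1}),z(s_i)\big)+\delta\\
&<\varepsilon/2+\delta<\varepsilon.
\end{align*}
Thus $p$ is chain recurrent for \eqref{unforced}.
\end{proof}

\begin{step}\label{avoid}
For each $p\in\E\setminus\{0_X\}$, the basin of $(p,0_Y)$ is null.
\end{step}
\begin{proof}\renewcommand{\qedsymbol}{$\blacktriangledown$}
In a chart of $X$ around $p$, let $J=\partial_xf$ and $A=J(p,0_Y)$. By $(*)$,
$A\zeta=\lambda\zeta$ for some complex vector $\zeta\ne0$ and some $\lambda$ with
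$\re\lambda>0$. Pick $c\in(0,2\re\lambda)$ outside the finite spectrum of the
linear operator $P\mapsto A^\top P+PA$ on real symmetric matrices. We can then
solve
\begin{equation}\label{lyap}
A^\top P+PA-cP=I,
\end{equation}
and we set $Q(w)=w^\top Pw$. Multiplying \eqref{lyap} by $\zeta^*$ on the left
and $\zeta$ on the right gives
\[
(2\re\lambda-c)\big(Q(\re\zeta)+Q(\im\zeta)\big)=|\zeta|^2,
\]
so $Q(v)>0$ for some real vector $v$. By \eqref{lyap} and continuity, there are a
closed coordinate ball $U$ about $p$ and a compact neighborhood
$V\subseteq\B(0_Y)$ of $0_Y$ such that
\begin{equation}\label{lmi}
J^\top P+PJ\succeq cP\quad\text{on }U\times V.
\end{equation}
Let $S$ be the compact set of points whose entire forward trajectories lie in
$U\times V$.

Two points $(a_0,y_0),(b_0,y_0)\in S$ have trajectories $(a(t),y(t))$ and
$(b(t),y(t))$ with the \emph{same} second component. Hence $w=a-b$ satisfies
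$\dot w=\int_0^1J(b+rw,y)\,w\,dr$, and \eqref{lmi} gives
$\frac{d}{dt}Q(w)\ge c\,Q(w)$. Therefore
\begin{equation}\label{growth}
Q(w(t))\ge e^{ct}\,Q(a_0-b_0)\quad\text{for all }t\ge0.
\end{equation}
As $w$ is bounded, $Q(a_0-b_0)\le0$, so $a_0-b_0$ is not a nonzero multiple of
$v$. In other words, each slice $\{x:(x,y_0)\in S\}$ meets every line parallel to
$v$ at most once. By Fubini's theorem, each slice is null, and so is $S$.

A trajectory converging to $(p,0_Y)$ lies in $S$ at some integer time. The basin
is thus contained in the null set $\bigcup_{k\in\mathbb N}(\Psi^k)^{-1}(S)$.
\end{proof}

\begin{step}\label{finish}
The equilibrium $(0_X,0_Y)$ is locally exponentially stable, and the complement
of its basin is null and nowhere dense.
\end{step}
The linearization at $(0_X,0_Y)$ is block triangular. Its diagonal blocks are the
linearizations at the stable hyperbolic equilibria $0_X$ and $0_Y$, so all its
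eigenvalues have negative real part. This gives local exponential stability.

By Step~\ref{converge}, the complement of the basin is covered by the null set
$X\times(Y\setminus\B(0_Y))$ and the countably many null sets of
Step~\ref{avoid}. It is also closed, and a closed null set is nowhere dense.
\end{proof}

\begin{remark}
The extension to upper triangular systems in \cite[Cor.~1]{WKK} is an induction
on Theorem~\ref{main}, so it too is now independent of \cite{MST} and of the
stable manifold theorem. The growth conditions for boundedness in
\cite[Thm.~2]{WKK} are a separate result, which we do not revisit.
\end{remark}

\section{Hypotheses of the Main Result}\label{sec:hyp}

Hyperbolicity enters Steps~\ref{converge} and \ref{avoid} only through $(*)$. The
same steps therefore give the relaxation outlined in \cite[Rem.~2]{WKK}, where the
center-stable manifold theorem is proposed for the purpose. They also allow $0_Y$
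to be nonhyperbolic, and they apply to each inner initial condition separately.

\begin{corollary}[Nonhyperbolic Equilibria]\label{cor}
Suppose that $0_Y$ is almost globally asymptotically stable for \eqref{inner},
$0_X$ is locally asymptotically stable for \eqref{unforced}, forward trajectories
starting in $D$ are bounded, and the chain recurrent set $\E$ of \eqref{unforced}
satisfies $(*)$. Then $(0_X,0_Y)$ is almost globally asymptotically stable.
Moreover, for every $y_0\in\B(0_Y)$, the trajectory from $(x_0,y_0)$ converges to
$(0_X,0_Y)$ for all $x_0$ outside a closed null subset of $X$.
\end{corollary}

\begin{proof}
A $C^1$ cascade is locally asymptotically stable at $(0_X,0_Y)$ whenever
\eqref{unforced} and \eqref{inner} are so at $0_X$ and $0_Y$ \cite{Vidyasagar}.
With this in place of the linearization in Step~\ref{finish}, the proof above
gives the first claim.

For the second, note that $\Psi^k$ maps $X\times\{y_0\}$ diffeomorphically onto an
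open subset of $X\times\{y(k)\}$. Every slice of the set $S$ in Step~\ref{avoid} is
null in $X$, hence so is the slice of $(\Psi^k)^{-1}(S)$ over $y_0$. By
Step~\ref{converge}, these countably many slices, indexed by $k$ and $p$, cover
the exceptional $x_0$. The exceptional set is closed because the basin is open.
\end{proof}

\section{Application of the Argument}\label{sec:app}

The hypotheses of Theorem~\ref{main} are checked for \eqref{example} in
\cite[Sec.~IV]{WKK}. Here we make Step~\ref{avoid} explicit at the inverted
equilibrium $(\theta,\dot\theta)=(\pi,0)$. Write $\beta=\cos2\phi$ and
$\alpha=-\beta\cos\theta$. The Jacobian and the solution of \eqref{lyap} with
$c=1$ are
\[
J=\begin{bmatrix}0&1\\ \alpha&-\beta\end{bmatrix},\qquad
P=\begin{bmatrix}3&2\\2&1\end{bmatrix},
\]
so that
\[
J^\top P+PJ-P=
\begin{bmatrix}4\alpha-3&1+\alpha-2\beta\\ 1+\alpha-2\beta&3-2\beta\end{bmatrix}.
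\]
If $|\theta-\pi|\le\frac14$ and $|\phi|\le\frac18$, then
$\alpha,\beta\in[0.9,1]$. The diagonal entries are then at least $0.6$ and the
others at most $0.2$ in magnitude, so the inequality in \eqref{lmi} holds. We may
take $v=(0,1)$, since $Q(v)=1$. By \eqref{growth}, once $\theta(0)$, $\phi(0)$,
and $\dot\phi(0)$ are fixed, at most one value of $\dot\theta(0)$ yields a bounded
motion that obeys both angle bounds for all $t\ge0$.

\section{Discussion}\label{sec:disc}

Like the proof in \cite{WKK}, ours first establishes convergence and then discards
the unstable equilibria. The savings come from proving only as much as each stage
requires.

The theorem of \cite{MST} produces chains lying \emph{inside} the limit set. So
does Conley's theorem, which one could instead apply to the autonomous system
\eqref{cascade}. But the hypothesis of Theorem~\ref{main} concerns chains anywhere
in $X$, and samples of $x(t)$ already form one. There is then no need to introduce
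nonautonomous semiflows or to verify that they are asymptotically autonomous.

The stable manifold theorem constructs a graph of trapped points, usually as a
fixed point in a function space, and proves that it is smooth. A measure estimate
needs neither existence nor smoothness. It needs only that there be \emph{at most}
one trapped point on each line of a parallel family. This follows from one
eigenvector and the linear equation \eqref{lyap}, with no spectral splitting or
adapted norm. Because the lines lie in the slices $X\times\{y\}$, the coupling
$\partial_yf$ and the linearization of $g$ play no role in it. Finally, meagerness
need not be tracked alongside measure, since the exceptional set is closed.

\section{Conclusion}\label{sec:conc}

We have proved the cascade theorem of \cite{WKK}, with its hypotheses and
conclusions unchanged, from basic facts about differential equations. A triangle
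inequality along one trajectory replaces the theory of asymptotically autonomous
semiflows, and a differential inequality between two trajectories replaces the
stable manifold theorem.

\begin{thebibliography}{99}

\bibitem{WKK}
J.~Welde, M.~D. Kvalheim, and V.~Kumar, ``A compositional approach to certifying
the almost global asymptotic stability of cascade systems,'' arXiv:2303.15535,
2023.

\bibitem{SJK}
R.~Sepulchre, M.~Jankovi\'c, and P.~V. Kokotovi\'c, \emph{Constructive Nonlinear
Control}. Springer, 1997.

\bibitem{Angeli}
D.~Angeli, ``An almost global notion of input-to-state stability,'' \emph{IEEE
Trans. Automat. Control}, vol.~49, no.~6, pp.~866--874, 2004.

\bibitem{AP}
D.~Angeli and L.~Praly, ``Stability robustness in the presence of exponentially
unstable isolated equilibria,'' \emph{IEEE Trans. Automat. Control}, vol.~56,
no.~7, pp.~1582--1592, 2011.

\bibitem{MST}
K.~Mischaikow, H.~Smith, and H.~R. Thieme, ``Asymptotically autonomous semiflows:
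chain recurrence and Lyapunov functions,'' \emph{Trans. Amer. Math. Soc.},
vol.~347, no.~5, pp.~1669--1685, 1995.

\bibitem{PdM}
J.~Palis and W.~de~Melo, \emph{Geometric Theory of Dynamical Systems: An
Introduction}. Springer, 1982.

\bibitem{Lee}
J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht,
``First-order methods almost always avoid saddle points,'' arXiv:1710.07406, 2017.

\bibitem{MB}
A.-A. Mu\c{s}at and N.~Boumal, ``A non-autonomous center-stable set theorem for
saddle avoidance in optimization,'' arXiv:2603.02782, 2026.

\bibitem{Conley}
C.~Conley, \emph{Isolated Invariant Sets and the Morse Index}, CBMS Regional Conf.
Ser. in Math., vol.~38. Amer. Math. Soc., 1978.

\bibitem{Lyapunov}
A.~M. Lyapunov, \emph{The General Problem of the Stability of Motion}, 1892.
English translation: Taylor \& Francis, 1992.

\bibitem{Smith}
R.~A. Smith, ``Existence of periodic orbits of autonomous ordinary differential
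equations,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol.~85, pp.~153--172,
1980.

\bibitem{FS}
F.~Forni and R.~Sepulchre, ``Differential dissipativity theory for dominance
analysis,'' arXiv:1710.01721, 2017.

\bibitem{Vidyasagar}
M.~Vidyasagar, ``Decomposition techniques for large-scale systems with nonadditive
interactions: stability and stabilizability,'' \emph{IEEE Trans. Automat.
Control}, vol.~25, no.~4, pp.~773--779, 1980.

\end{thebibliography}
\end{document}
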